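# How Accurately Can the Effective Dimension of $L_1$-Norm Quantile Regression Be Estimated?

Claude

*Autonomous unpublished manuscript*

Li and Zhu (2008) proposed the number of interpolated observations as an estimate of the effective dimension of $L_1$-norm quantile regression. We determine, up to one logarithm, how far this estimate can be improved in the worst case. We assume a Gaussian linear model, a fixed quantile level, and a fixed $L_1$ budget that the true coefficients satisfy. Among $n\times p$ designs with leverages $O(p/n)$, with $p$ and $n/p$ larger than constants, there is an orthogonal design and a budget for which every estimator has maximal mean squared error at least of order $p+p^3/n$. On all such designs, the number of interpolated observations has mean squared error $O(p+p^3\log n/n)$. For the LASSO, the corresponding error is $O(p)$ on every design. Thus the two problems separate at $p\asymp\sqrt n$, and when $p$ is a small fixed fraction of $n$, consistent estimation of the effective dimension can be impossible.

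**Key Words:** Degrees of freedom; LASSO; Leverage; Linear programming; Minimax lower bound; Stein's identity.

## 1. INTRODUCTION

Model selection criteria need a measure of the complexity of a fit. For a nonlinear method this measure depends on unknown parameters, so it must itself be estimated.

Consider a fixed $n\times p$ design $X$ with rows $x_i^\top$, and responses
$$y=\mu+\varepsilon,\qquad \mu=\beta_0^*\mathbf 1+X\beta^*,\qquad \varepsilon\sim N(0,I_n).\tag{1.1}$$
Other error variances are covered by rescaling. For $\tau\in(0,1)$, the $L_1$-norm quantile regression ($L_1$-norm QR) with budget $s>0$ solves
$$\min_{\beta_0,\beta}\ \sum_{i=1}^n\rho_\tau(y_i-\beta_0-x_i^\top\beta)\quad\text{subject to}\quad\|\beta\|_1\le s,\tag{1.2}$$
where $\rho_\tau(r)=|r|/2+(\tau-\tfrac12)r$. Write $\hat f$ for the fitted vector and $\mathcal E=\{i:\hat f_i=y_i\}$ for the *elbow*. The effective dimension is
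$$\mathrm{df}(\beta^*)=\sum_{i=1}^n\operatorname{cov}(\hat f_i,y_i).$$

Following a suggestion of Koenker, Ng, and Portnoy (1994), Li and Zhu (2008) proved that the divergence of $\hat f$ equals $|\mathcal E|$. By the identity of Stein (1981), $|\mathcal E|$ is therefore unbiased for df. Unbiasedness does not tell us how close it is to df, or whether another estimator is closer. We study
$$\mathcal R(X,s)=\inf_{\hat D}\ \sup_{\beta_0^*,\ \|\beta^*\|_1\le s}\mathrm E\{\hat D(y)-\mathrm{df}(\beta^*)\}^2 .$$
The infimum is over all estimators, including bootstrap and Monte Carlo procedures.

Much is known for the LASSO. Zou, Hastie, and Tibshirani (2007) and Tibshirani and Taylor (2012) identified the divergence. The closest work to ours is Bellec and Zhang (2021), whose variance inequality bounds the mean squared error of the LASSO divergence by $2(p+1)$ on every design. That bound uses the fact that the Jacobian of the fit is an orthogonal projection. For (1.2) the Jacobian is an oblique projection, whose norm can be arbitrarily large. Belloni and Chernozhukov (2011) bound the size of the model selected by penalized quantile regression, but we know of no earlier rate for its fluctuations, and no lower bound for estimating df.

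Let $h$ be the largest leverage of the design, with the intercept included. We have two main results.

- We construct centered orthogonal designs with $h=O(p/n)$, and budgets, for which $\mathcal R(X,s)\gtrsim p+p^3/n$. This requires only that $p$ and $n/p$ exceed constants.
- For every design and every $s\ge\|\beta^*\|_1$, we prove $\operatorname{var}|\mathcal E|\lesssim p+p^2h\log n$. No growth condition on $p$ is needed.

A toy example shows the mechanism. Omit the intercept and take $\tau=1/2$. Let the first $p$ rows of $X$ form the identity, and add a last row $(\delta,0,\dots,0)$. Suppose that $y_1>s>\sum_{i=2}^p|y_i|$ and that $\delta>0$ is tiny. The first $p$ rows are indifferent to how the budget is spent, so the last row decides. If $y_{p+1}>0$, the whole budget goes to $\beta_1$ and the elbow is empty. If $y_{p+1}<0$, the other coefficients are served first and the elbow has $p-1$ points. This example has leverages near one. Our results determine how much of the effect survives when every observation has small leverage.

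Section 2 gives the construction, Section 3 the upper bound, and Section 4 the minimax rate. Section 5 is a summary. Proofs are in the Appendix.

## 2. LOWER BOUND

### 2.1 PROBLEM SETUP

Positive constants $c,C$ depend only on $\tau$ and may change from line to line. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $\tau_0=\min(\tau,1-\tau)$ and $q=\Phi^{-1}(\tau)$.

Let $\mathcal M$ be the span of $\mathbf 1$ and the columns of $X$, let $d=\dim\mathcal M$, and let $P$ be the orthogonal projection onto $\mathcal M$. Then $h=\max_iP_{ii}$, and $P_{ii}\ge1/n$ for all $i$.

If (1.2) has several solutions, we take the lexicographically smallest. Write $\mathcal V$ for the support of $\hat\beta$, and $\hat v=\hat f-\mu-q\mathbf 1$ for the error in the fitted quantiles.

**Lemma 1.** *For every $X$ and $s>0$:*

(a) *$|\mathcal V|\le|\mathcal E|$. If $\|\hat\beta\|_1<s$, then $|\mathcal E|\ge p+1$.*

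(b) *For almost every $y$, any linear fit with an intercept and $k$ nonzero slopes interpolates at most $\min(d,k+1)$ observations.*

(c) *$\mathrm{df}=\mathrm E|\mathcal E|=\mathrm E\,\varepsilon^\top\hat v$, and $\mathrm E(\varepsilon^\top\hat v-|\mathcal E|)^2=\mathrm E\|\hat v\|^2+\mathrm{df}$.*

We will use the Karush–Kuhn–Tucker (KKT) conditions. There are $\theta\in[\tau-1,\tau]^n$ and $\lambda^*\ge0$, common to all solutions of (1.2), such that $\theta_i=\tau$ at positive residuals, $\theta_i=\tau-1$ at negative residuals, and
$$|(X^\top\theta)_j|\le\lambda^*,\qquad (X^\top\theta)_j=\lambda^*\operatorname{sign}(\beta_j)\ \text{ if }\beta_j\ne0.\tag{2.1}$$

We also use Le Cam's two-point bound. If $\|\beta\|_1,\|\beta'\|_1\le s$, then
$$\mathcal R(X,s)\ge\tfrac14\{\mathrm{df}(\beta)-\mathrm{df}(\beta')\}^2\,\Phi\big(-\tfrac12\|X(\beta-\beta')\|\big).\tag{2.2}$$

### 2.2 A DESIGN WITH TIES

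Let $m$ be an integer with $n\ge8mp/\tau_0$. Choose $p$ disjoint blocks of $2m$ rows. Column $z_j$ of the design $Z$ equals $+1$ on half of block $j$, $-1$ on the other half, and $0$ elsewhere. The remaining rows, at least $(1-\tau_0/4)n$ of them, are *center points*.

Set $k=\lfloor(p-1)/5\rfloor$. We give the columns three roles and define coefficient vectors $\beta^+$ and $\beta^-$:

- the $k$ *noise* columns, indexed by $\mathcal N$, have coefficient $0$;
- the $p-1-k$ *signal* columns, indexed by $\mathcal S$, have a large coefficient $B$;
- the *switch*, column $p$, has coefficient $\pm K/\sqrt m$ in $\beta^\pm$, where $K$ is a large constant.

In this subsection, $y=Z\beta^++\varepsilon$.

For a trial intercept $b$, let $W_{j,1}(b)\le\dots\le W_{j,2m}(b)$ be the ordered values of $z_{ij}(y_i-b)$ in block $j$. Each is 1-Lipschitz in $b$. Up to a term free of $\beta_j$, the loss in block $j$ is $\frac12\sum_r|W_{j,r}(b)-\beta_j|$. Its slope between $W_{j,r}$ and $W_{j,r+1}$ is the integer $r-m$.

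Fix an integer $1\le\lambda<m$ and consider
$$\sum_i\rho_\tau\{y_i-b-(Z\beta)_i\}+\lambda\|\beta\|_1.\tag{2.3}$$
Given $b$, the minimizing $\beta_j$ form an interval lying on one side of zero. On this interval $|\beta_j|$ ranges over $[l_j(b),u_j(b)]$, where
$$l_j=(W_{j,m-\lambda})_++(W_{j,m+\lambda+1})_-,\qquad u_j=(W_{j,m-\lambda+1})_++(W_{j,m+\lambda})_- ,$$
and $x_\pm=\max(\pm x,0)$. Define
$$s_{\rm lo}(b)=\sum_{j\in\mathcal S}l_j+\sum_{j\notin\mathcal S}u_j,\qquad s_{\rm hi}(b)=\sum_{j\in\mathcal S}u_j+\sum_{j\notin\mathcal S}l_j,$$
$$N_j(b)=\#\{r:W_{j,r}(b)>0\},\qquad M(b,\ell)=\#\{j\in\mathcal N:|N_j(b)-m|=\ell\}.$$
The quantity $M(b,\lambda)$ counts the noise columns that can enter or leave the model at no cost in (2.3). Let $b_1=\Phi^{-1}(1-\tau_0/4)$.

**Lemma 2.** *There are constants $m_0$ and $c_0\in(0,1]$ such that the following hold for $m\ge m_0$, $1\le\lambda\le c_0\sqrt m$, $|b|\le b_1$ and $j\in\mathcal N$. Write $W_r=W_{j,r}(b)$.*

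(a) *$\Pr(|N_j(b)-m|=\ell)$ is at most $C/\sqrt m$ for all $\ell$, and at least $c/\sqrt m$ for $\ell=\lambda$.*

(b) *$\mathrm EW_r^2\le C/m$ for $m-\lambda\le r\le m+\lambda+1$.*

(c) *$\mathrm E(W_{m-\lambda+1}-W_{m-\lambda})=\mathrm E(W_{m+\lambda+1}-W_{m+\lambda})\ge c/m$.*

(d) *$2\mathrm E(W_{m-\lambda})_+-5|\mathrm EW_{m-\lambda}|\ge c/\sqrt m$.*

We take $m_0\ge c_0^{-2}$ and fix any such $m$ and $\lambda$. The next lemma chooses a budget at which the ties matter.

**Lemma 3.** *Let $K$ be large, and let $p/m$ be large in terms of $K$. There are $B$, a budget $s\ge\|\beta^+\|_1$, and events with $\Pr(\mathcal A^c)\le C/p^2$ and $\Pr(\mathcal G^c)\le C(m/p+K^{-2})$, such that every solution $(b,\gamma)$ of (1.2) for $(Z,y)$ has the following properties.*

(a) *On $\mathcal A$: $\gamma_j\ne0$ for $j\in\mathcal S$, $\max_\ell M(b,\ell)\le Cp/\sqrt m$, and $M(b,\lambda)\ge cp/\sqrt m$.*

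(b) *On $\mathcal A\cap\mathcal G$: $(b,\gamma)$ minimizes (2.3), $\gamma_j>0$ for $j\in\mathcal S\cup\{p\}$, and*
$$s_{\rm lo}(b)<\|\gamma\|_1=s<s_{\rm hi}(b).$$

*The constants $c,C$ do not depend on $K$.*

### 2.3 BREAKING THE TIES

A small perturbation of a linear program selects a point of its optimal face; see, for example, Mangasarian and Meyer (1979). We use a rotation, which preserves orthogonality and all leverages.

Let $A$ be the skew-symmetric matrix with $A_{pj}=-A_{jp}=1$ for $j\in\mathcal S$ and all other entries zero. To first order, $Ze^{\delta A}$ adds $\delta z_p$ to each signal column. The sign of the switch then decides whether the signal or the noise columns are served first.

**Lemma 4.** *In the setting of Lemma 3, let $X_\delta^\pm=Z\pm\delta ZA+o(\delta)$ and $y^\pm_\delta\to y$ along a sequence $\delta\downarrow0$, where $y$ has distinct entries. Suppose solutions of (1.2) for $(X_\delta^\pm,y_\delta^\pm)$ converge to $(b^\pm,\gamma^\pm)$, and let $\mathcal V^\pm$ be the support of $\gamma^\pm$. Then*
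$$|\mathcal V^-|-|\mathcal V^+|\ge\begin{cases}-Cp/\sqrt m&\text{on }\mathcal A,\\ \ \ \,cp/\sqrt m&\text{on }\mathcal A\cap\mathcal G,\end{cases}$$
*with constants independent of $K$.*

**Theorem 1.** *There are constants $m_0,C_0$ with the following property. If $m\ge m_0$, $p\ge C_0m$ and $n\ge8mp/\tau_0$, then there are $s>0$, vectors $\beta^\pm$ with $\|\beta^\pm\|_1\le s$, and an open set $\mathcal U$ of $n\times p$ designs, such that every $X\in\mathcal U$ satisfies*
$$\|X(\beta^+-\beta^-)\|\le C,\qquad \mathrm{df}(\beta^-)-\mathrm{df}(\beta^+)\ge\frac{cp}{\sqrt m},\qquad \mathcal R(X,s)\ge\frac{cp^2}{m}.$$
*The set $\mathcal U$ contains a design with $X^\top\mathbf 1=0$, $X^\top X=2mI_p$ and $h=1/n+1/(2m)$.*

Because $\mathcal U$ is open, it also contains designs in general position.

## 3. UPPER BOUND

By Lemma 1(c), it is enough to control $\|\hat v\|$ and the fluctuations of $\varepsilon^\top\hat v$. We allow budgets smaller than $\|\beta^*\|_1$, and put
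$$a=\min_{\beta_0,\ \|\beta\|_1\le s}\|\mu-\beta_0\mathbf 1-X\beta\|^2,\qquad D=d+a .$$

Let $e=\varepsilon-q\mathbf 1$, and let $F(x)=\Phi(x+q)$ be the distribution function of $e_i$. Then $\hat v$ minimizes $\sum_i\rho_\tau(e_i-v_i)$ over a closed convex set $\mathcal K\subset\mathcal M$. This set contains a point $v^\circ$ with $\|v^\circ\|^2=a$.

As in Madrid Padilla and Chatterjee (2022), we localize with a Huber-type loss. Let $H(x)=x^2$ for $|x|\le1$ and $H(x)=2|x|-1$ otherwise. For vectors, put $H(v)=\sum_iH(v_i)$.

**Lemma 5.** *There are constants $c_1<1/4$ and $C_1\ge1$ such that, if $n\ge2$ and $h\log n\le c_1$, then*
$$\Pr\{H(\hat v)>R\}\le e^{-cR}+n^{-10}\quad\text{for all }R\ge C_1D,\qquad \mathrm E\|\hat v\|^2\le C(D+hD^2).$$

Assume the conditions of Lemma 5, which force $n\ge3$. Set $R=C_1D$ and $\mathcal C=\{v\in\mathcal K:H(v)\le R\}$, a nonempty compact convex set.

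We trap $\varepsilon^\top\hat v$ between difference quotients of a convex value function, a device familiar from spin glass theory (Panchenko 2013). To limit the influence of single observations, we add a random linear term, as in objective perturbation (Chaudhuri, Monteleoni, and Sarwate 2011). This term is used only in the proof.

Let $t=L\sqrt{h\log n}$ for a large constant $L$. Let $\bar\varepsilon_i$ be $\varepsilon_i$ clipped to $[-1/t,1/t]$. Take $g\sim N(0,I_n)$ independent of $\varepsilon$, and put $\xi=t(\bar\varepsilon+g)$. Define
$$\Psi_\nu=\max_{v\in\mathcal C}\Big\{\nu\,\xi^\top v-\sum_i\rho_\tau(e_i-v_i)\Big\},\tag{3.1}$$
$$U_+=\mathrm E_g(\Psi_2-\Psi_1),\qquad U_-=\mathrm E_g(\Psi_{-1}-\Psi_{-2}).$$

For $\nu\in\{\pm1,\pm2\}$ the maximizer $v^\nu$ is almost surely unique. Indeed, $P\xi$ has a density on $\mathcal M$ given $\varepsilon$, and a convex function is differentiable almost everywhere.

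Let $I_i^\nu$ be the interval whose endpoints are the $i$th coordinates of the maximizers obtained after adding $-6v_i$ and $+6v_i$ to the objective in (3.1). We measure lengths through the bounded increasing function
$$T(x)=\int_0^x\sqrt{F'(u)}\,du,$$
applied coordinatewise to vectors. Let $\kappa_i^\nu$ be the length of $T(I_i^\nu)$.

**Lemma 6.** *If $L$ is a large enough constant, then for $\nu,\nu'\in\{\pm1,\pm2\}$,*
$$\mathrm E\|T(v^\nu)-T(v^{\nu'})\|^2+\sum_i\mathrm E(\kappa_i^\nu)^2+\mathrm E|\xi^\top(v^\nu-v^{\nu'})|\le Ct^2R .$$

This is the main step. It supplies, on average, the stability that strong convexity would give, although the objective is piecewise linear.

**Lemma 7.** $\operatorname{var}(U_\pm)\le C(t^2R+t^4R^2)$.

**Theorem 2.** *Under (1.1), for every $n\ge2$, every design, every $\beta^*$ and every $s>0$,*
$$\mathrm E(|\mathcal E|-\mathrm{df})^2\le C\,(D+D^2h\log n).$$
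*In particular, if $\|\beta^*\|_1\le s$, the error is at most $C(p+p^2h\log n)$.*

## 4. MINIMAX RATE

Let $\mathcal X_{n,p}$ be the set of $n\times p$ designs with $h\le9p/(\tau_0n)$. A design of full rank has $h\ge p/n$, so this is the smallest possible order of leverage.

**Theorem 3.** *There is a constant $C_2$ such that, under (1.1), for $p\ge C_2$ and $n\ge C_2p$,*
$$c\Big(p+\frac{p^3}{n}\Big)\le\sup_{X\in\mathcal X_{n,p},\ s>0}\mathcal R(X,s)\le C\Big(p+\frac{p^3\log n}{n}\Big).$$
*The lower bound holds on a design with centered, orthogonal columns of equal length. The estimator $|\mathcal E|$ satisfies the upper bound on every design in $\mathcal X_{n,p}$.*

For $p^2\log n\lesssim n$, the elbow count thus has the LASSO rate $p$, which is optimal. For $p^2\gg n$, no estimator has that rate throughout $\mathcal X_{n,p}$. The normalized error $(|\mathcal E|-\mathrm{df})/p$ still tends to zero if $p\to\infty$ and $p\log n/n\to0$. When $p$ is a small fixed fraction of $n$, the worst-case root mean squared error of every estimator is at least of order $p$, the order of the whole range of df.

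## 5. SUMMARY

In the worst case over designs with small leverage, the estimate of Li and Zhu can be improved by at most a factor of order $\log n$ in mean squared error. The obstruction is the integer-valued slope of the check loss on certain designs. It leaves about $p\sqrt h$ variables tied at the threshold of selection, and one weak coefficient can decide all these ties at once.

The results concern Gaussian errors and a budget fixed in advance. The lower bound uses specially constructed designs, and it does not assert that any particular tuning criterion fails. We do not know whether the logarithm in Theorem 2 can be removed.

## A. APPENDIX: PROOFS

The Hoeffding, Chernoff and Efron–Stein inequalities used below can be found in Boucheron, Lugosi, and Massart (2013).

### A.1 PROOF OF LEMMA 1

The selected solution is an extreme point of the compact solution set. Consider the equations $f_i=y_i$ for $i\in\mathcal E$, $\beta_j=0$ for $j\notin\mathcal V$, and, if the budget is tight, $\operatorname{sign}(\hat\beta)^\top\beta=s$. They determine the solution. Otherwise we could move in two opposite feasible directions along which the loss is linear, hence constant. If the budget is slack, the equations $f_i=y_i$ suffice by the same argument. Counting equations gives (a).

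For (b), interpolating a set of rows places the corresponding responses in the column space of a submatrix of $(\mathbf 1,X)$. If the number of rows exceeds its rank, this is a null event, and there are finitely many submatrices.

For (c), write (1.2) as a linear program in which $y$ occurs only on the right-hand side. By Hoffman (1952), nonempty polyhedra with a fixed constraint matrix depend Lipschitz continuously on their right-hand sides. Applying this to the optimal value, and then to each stage of the lexicographic minimization, shows that $\hat f$ is Lipschitz in $y$.

Partition $\mathbb R^n$ according to the system of equations above. On each part, $\hat f$ is an affine function of $y_{\mathcal E}$, and $\hat f_{\mathcal E}=y_{\mathcal E}$. Hence, almost everywhere, the Jacobian $J$ has zero columns outside $\mathcal E$ and $J_{\mathcal E\mathcal E}=I$. This is the structure found by Li and Zhu, and it gives $\operatorname{tr}J=\operatorname{tr}J^2=|\mathcal E|$.

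For a Lipschitz map $v$ with Jacobian $J$, Stein's identity and Theorem 2.1 of Bellec and Zhang (2021) state that
$$\mathrm E\,\varepsilon^\top v=\mathrm E\operatorname{tr}J,\qquad \mathrm E(\varepsilon^\top v-\operatorname{tr}J)^2=\mathrm E\|v\|^2+\mathrm E\operatorname{tr}J^2.$$
These give (c). □

### A.2 PROOF OF LEMMA 2

The unordered values are $m$ draws from $N(-b,1)$ and $m$ from $N(b,1)$. Hence $W_r$ has the law of $-W_{2m+1-r}$.

The count $N(x)=\#\{r:W_r>x\}$ is a sum of independent Bernoulli variables, with mean $m-m\{\Phi(b+x)-\Phi(b-x)\}$. For $|x|\le1$, its standard deviation $\sigma_x$ is of order $\sqrt m$. The local limit theorem for such sums (see Pitman 1997) states that
$$\sup_r\big|\sigma_x\Pr\{N(x)=r\}-\phi\{(r-\mathrm EN(x))/\sigma_x\}\big|\le C/\sigma_x .$$
This gives (a). It also gives (c), since
$$\mathrm E(W_{m-\lambda+1}-W_{m-\lambda})\ge\int_0^{1/\sqrt m}\Pr\{N(x)=m+\lambda\}\,dx\ge c/m.$$

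For $r$ as in (b) and $C/\sqrt m\le x\le1$, Hoeffding's inequality gives
$$\Pr(W_r>x)\le\Pr\{N(x)\ge m-\lambda\}\le e^{-cmx^2}.$$
The lower tail is symmetric. As $\mathrm EW_r^4\le Cm$, the event $|W_r|>1$ contributes at most $C\sqrt m\,e^{-cm}$ to $\mathrm EW_r^2$. This proves (b).

Suppose $m\to\infty$, $\lambda/\sqrt m\to0$ and $b$ converges. By the central limit theorem for $N(x/\sqrt m)$, the variable $\sqrt mW_{m-\lambda}$ tends in law to a centered normal variable, whose variance is bounded below uniformly in $|b|\le b_1$. By (b), its mean and the mean of its positive part converge too. A subsequence argument gives (d) for small $c_0$ and large $m_0$. □

### A.3 PROOF OF LEMMA 3

We may assume $p\ge m$ and $k\ge4$, so that $4k\le|\mathcal S|\le5k$.

*The event $\mathcal A$.* Let $\mathcal A$ be the intersection of three events:

1. More than $(1-\tau_0)n$ center points have $y_i\le b_1$, and more than $(1-\tau_0)n$ have $y_i\ge-b_1$.
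2. $p(b_1+\|\varepsilon\|_\infty)<B$.
3. The two bounds on $M$ in (a) hold for all $|b|\le b_1$.

The first fails with probability at most $2e^{-cn}$, since both counts have mean at least $(1-\tau_0/2)n$. Choose $B$ so that the second fails with probability at most $p^{-2}$.

For fixed $(b,\ell)$, the count $M(b,\ell)$ is binomial. By Lemma 2(a) and Chernoff's inequality, each required bound fails with probability at most $e^{-cp/\sqrt m}\le e^{-c\sqrt p}$. Take a union bound over $\ell\in\{0,\dots,m\}$ and a grid of mesh $p^{-6}$. The blocks contain at most $2p^2$ responses. With probability at least $1-C/p^2$, no two of them are within $p^{-6}$, and then $M$ changes by at most one between grid points. Thus $\Pr(\mathcal A^c)\le C/p^2$.

An optimal intercept leaves at most $n\tau$ negative and $n(1-\tau)$ positive residuals. So on $\mathcal A$, every minimizer of (1.2) or (2.3) has $|b|\le b_1$. Every solution also satisfies
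$$|\gamma_j|\le\max_r|W_{j,r}(b)|\le|\beta_j^+|+b_1+\|\varepsilon\|_\infty.$$
If a signal coefficient vanished, event 2 would give $\|\gamma\|_1<\|\beta^+\|_1$. All the $W_{j,r}(b)$ in its block are positive, so increasing it would reduce the loss. This proves (a) for any $s\ge\|\beta^+\|_1$.

*The intercept.* Let $Q(b)$ be the minimum of (2.3) over $\beta$, a convex function. For fixed $b$, almost surely the midpoint of each minimizing interval leaves no zero residual and remains optimal for nearby $b$. Therefore
$$Q'(b)=\#\{\text{negative residuals}\}-n\tau .$$
In block $j$, the residual signs are determined by the set of rows with the $r$ largest values of $z_{ij}(y_i-b)$, where $r$ is $N_j(b)$ clipped to $[m-\lambda,m+\lambda]$. Changing one response changes this set in at most three rows. By the Efron–Stein inequality, $\operatorname{var}Q'(b)\le Cn$.

The center points ensure that $\mathrm EQ$ has a minimizer $b_0\in[-b_1,b_1]$. They also give it curvature at least $cn$ on $[-b_1-1,b_1+1]$. Chebyshev's inequality for $Q'(b_0\pm x)$ now shows that, for $0<x\le1$,
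$$\Pr\{\text{all minimizers of }Q\text{ are within }x\text{ of }b_0\}\ge1-C/(nx^2).\tag{A.1}$$

*The budget.* In the rest of this proof, redefine $l_j=W_{j,m-\lambda}$ and $u_j=W_{j,m-\lambda+1}$ for signal columns. This changes nothing on $\mathcal A$ when $|b|\le b_1$. Let $\omega$ be the mean spacing in Lemma 2(c) at $b_0$, so that $c/m\le\omega\le C/\sqrt m$. Set
$$s=\sum_j\mathrm E\,l_j(b_0)+3k\omega .$$
The order statistics of each column are distributed as those of a noise column shifted by $\beta_j^+$. Lemma 2(d) therefore gives $s-\|\beta^+\|_1\ge(ck-K)/\sqrt m\ge0$.

At $b_0$, the mean of $u_j-l_j$ equals $\omega$ for a signal column and is at most $2\omega$ for any other column. Hence
$$\mathrm Es_{\rm lo}(b_0)\le s-k\omega/2,\qquad \mathrm Es_{\rm hi}(b_0)\ge s+k\omega.$$
Both sums have variance at most $Cp/m$, by Lemma 2(b) and independence of the blocks. Both are $2p$-Lipschitz in $b$.

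Put $x=\min\{1,k\omega/(8p)\}\ge c/m$. Let $\mathcal G$ be the event that:

- all minimizers of $Q$ are within $x$ of $b_0$;
- both sums at $b_0$ differ from their means by less than $k\omega/4$;
- $W_{p,m-\lambda}(b_0)>x$.

By (A.1), Chebyshev's inequality and Lemma 2(b), $\Pr(\mathcal G^c)\le C(m/p+K^{-2})$.

On $\mathcal A\cap\mathcal G$, every minimizer $b$ of $Q$ satisfies $s_{\rm lo}(b)<s<s_{\rm hi}(b)$. So some minimizer of (2.3) has $L_1$-norm $s$. Since $\lambda>0$, the solutions of (1.2) are exactly the minimizers of (2.3) with that norm. Finally, $W_{j,m-\lambda}(b)>0$ for $j\in\mathcal S\cup\{p\}$, so these coefficients are positive. □

### A.4 PROOF OF LEMMA 4

By continuity, both limits solve (1.2) for $(Z,y)$. Let $(\theta,\lambda^*)$ be common multipliers. Since $z_j^\top\mathbf 1=0$,
$$z_j^\top\theta=\sum_iz_{ij}(\theta_i-\tau+\tfrac12).\tag{A.2}$$
At a solution $(b,\gamma)$, each term from block $j$ lies in $[-\frac12,\frac12]$. It equals $\frac12\operatorname{sign}\{z_{ij}(y_i-b)-\gamma_j\}$ when the residual is nonzero. In particular,
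$$\gamma_j=0\quad\Longrightarrow\quad z_j^\top\theta=N_j(b)-m,\tag{A.3}$$
except in a block containing a response equal to $b$. There is at most one such block.

On $\mathcal A$, the signal columns belong to both supports. By (2.1) and (A.3), every noise column in $\mathcal V^+\setminus\mathcal V^-$, with at most one exception, is counted by $M(b^-,\lambda^*)$. Thus $|\mathcal V^+|-|\mathcal V^-|\le M(b^-,\lambda^*)+2$, which is the first bound.

Now work on $\mathcal A\cap\mathcal G$, where we may take $\lambda^*=\lambda$. Fix one of the two signs. Let $(\theta_\delta,\lambda_\delta)$ be multipliers for the perturbed problem, and put $\psi_j=z_j^\top\theta_\delta$. Nonzero limiting residuals and coefficients keep their signs for small $\delta$.

Condition (2.1) for the switch gives $\psi_p=\lambda_\delta+O(\delta)$. For a signal column it gives $\psi_j\pm\delta\psi_p=\lambda_\delta+o(\delta)$. Therefore
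$$\psi_j=(1\mp\delta)\lambda_\delta+o(\delta)\quad(j\in\mathcal S).\tag{A.4}$$
For a noise column,
$$|\psi_j|\le\lambda_\delta+o(\delta),\qquad \operatorname{sign}(\gamma_j)\psi_j=\lambda_\delta+o(\delta)\ \text{ if }\gamma_j\ne0.\tag{A.5}$$

Let $\varsigma_j=\pm1$ indicate the side of zero on which the minimizing interval of column $j$ lies. Counting the terms of known sign in (A.2) gives
$$|\gamma_j|>l_j\ \Longrightarrow\ \varsigma_j\psi_j\le\lambda,\qquad |\gamma_j|<u_j\ \Longrightarrow\ \varsigma_j\psi_j\ge\lambda.\tag{A.6}$$
For example, when $\varsigma_j=1$, the first hypothesis forces $m-\lambda$ terms to equal $-\frac12$, and the second forces $m+\lambda$ terms to equal $\frac12$.

For the sign $+$, the inequality $s<s_{\rm hi}(b^+)$ gives a signal column with $\gamma_j^+<u_j$. By (A.4) and (A.6), $(1-\delta)\lambda_\delta\ge\lambda+o(\delta)$. A noise column with $|\gamma_j^+|>l_j$ would give $\lambda_\delta\le\lambda+o(\delta)$, a contradiction. Hence $|\gamma_j^+|=l_j(b^+)$ for all $j\in\mathcal N$.

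For the sign $-$, the inequality $s>s_{\rm lo}(b^-)$ gives a signal column with $\gamma_j^->l_j$. So $(1+\delta)\lambda_\delta\le\lambda+o(\delta)$. A noise column with $|\gamma_j^-|<u_j$ would give $\lambda_\delta\ge\lambda+o(\delta)$. Hence $|\gamma_j^-|=u_j(b^-)$ for all $j\in\mathcal N$.

Let $\mathcal J=\{j\in\mathcal N:|z_j^\top\theta|=\lambda\}$, which contains $\mathcal V^\pm\cap\mathcal N$. Outside the exceptional block, $|N_j(b)-m|=\lambda$ implies $l_j(b)=0<u_j(b)$. By (A.3), all but at most one of the columns counted by $M(b^+,\lambda)$ lie in $\mathcal J\setminus\mathcal V^+$. Again by (A.3), $\mathcal J\setminus\mathcal V^-$ has at most one element. The signal columns and the switch lie in both supports, so
$$|\mathcal V^-|-|\mathcal V^+|\ge M(b^+,\lambda)-2 .\qquad\square$$

### A.5 PROOF OF THEOREM 1

Take $B$ and $s$ from Lemma 3. Let $\mathcal U_\delta$ be the open ball of radius $\delta^2$ about $Ze^{\delta A}$. Its center has the stated orthogonality and leverage. For small $\delta$, all its members satisfy $\|X(\beta^+-\beta^-)\|\le3K$.

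Consider any sequence $\delta\downarrow0$ and any $X_\delta\in\mathcal U_\delta$. Let $\Pi$ exchange the two halves of block $p$, and let $\Lambda=\operatorname{diag}(1,\dots,1,-1)$. Then $\Pi Z=Z\Lambda$ and $\Lambda A\Lambda=-A$.

Permuting the rows by $\Pi$ and negating the last column turns the model $(X_\delta,\beta^-)$ into $(\Pi X_\delta\Lambda,\beta^+)$. It maps solutions to solutions and preserves the sizes of the elbow and the support. We may therefore realize both models with a common $\varepsilon$, as
$$X_\delta^+=X_\delta,\qquad X_\delta^-=\Pi X_\delta\Lambda,\qquad y_\delta^\pm=X_\delta^\pm\beta^++\varepsilon .$$
These satisfy the hypotheses of Lemma 4, and $\mathrm{df}(\beta^\pm)=\mathrm E|\mathcal E_\delta^\pm|$.

Fix $\varepsilon$ outside a null set. The solutions are bounded, so every subsequence has a further subsequence along which both converge. Let $\mathcal E^\pm$ be the elbows of the limits. By Lemma 1(a) and (b), eventually
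$$|\mathcal V^\pm|\le|\mathcal V_\delta^\pm|\le|\mathcal E_\delta^\pm|\le|\mathcal E^\pm|\le|\mathcal V^\pm|+1.$$
So the bounds of Lemma 4, less one, hold for $\liminf(|\mathcal E_\delta^-|-|\mathcal E_\delta^+|)$. These counts are at most $p+1$, and Fatou's lemma gives
$$\liminf\{\mathrm{df}(\beta^-)-\mathrm{df}(\beta^+)\}\ge\frac p{\sqrt m}\{c\Pr(\mathcal A\cap\mathcal G)-C\Pr(\mathcal G^c)\}-1-(p+1)\Pr(\mathcal A^c).$$

Choose first $K$ and then $C_0$ large. The right side is then at least $c'p/\sqrt m$. Since the sequence was arbitrary, half of this bound holds throughout $\mathcal U_\delta$ for small $\delta$. Now apply (2.2). □

### A.6 PROOF OF LEMMA 5

Let $v\in\mathcal M$ and $H(v)\le R$. The coordinates with $|v_i|\le1$ have Euclidean norm at most $\sqrt R$, and the others have $L_1$-norm at most $R$. Since $v=Pv$ and the columns of $P$ have norm at most $\sqrt h$,
$$|w^\top v|\le\sqrt R\,\|Pw\|+R\|Pw\|_\infty,\qquad \|v\|\le\sqrt R+\sqrt h\,R,\qquad \max_iH(v_i)\le4hR.\tag{A.7}$$
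The last inequality follows from $\|v\|_\infty\le\sqrt h\,\|v\|$.

Put $G(v)=\sum_i\{\rho_\tau(e_i-v_i)-\rho_\tau(e_i)\}$. Its mean is $\sum_i\int_0^{v_i}\{F(x)-\tau\}dx$, which lies between $cH(v)$ and $CH(v)$. Let $Y$ be the supremum of $|G-\mathrm EG|$ over $\{v\in\mathcal M:H(v)\le R\}$.

If $H(\hat v)>R\ge C_1D$, the segment from $v^\circ$ to $\hat v$ contains a point $v$ with $H(v)=R$ and $G(v)\le G(v^\circ)$. Then $2Y\ge cR-Ca$, so $Y\ge c_2R$ for a constant $c_2$ when $C_1$ is large.

Apply symmetrization, the contraction principle, and the comparison of Rademacher with Gaussian averages (Ledoux and Talagrand 1991, Chapters 4 and 6). They bound the $r$th moment norm of $Y$ by a constant times that of $\sup|g^\top v|$. By (A.7), for $r\ge1$,
$$(\mathrm EY^r)^{1/r}\le C\sqrt{R(d+r)}+CR\sqrt{h(r+\log n)} .$$
Take $r=\min(c'R,10\log n)$. With $c'$ and $c_1$ small and $C_1$ large, we have $r\ge1$, and the right side is at most $c_2R/3$. Markov's inequality gives the tail bound.

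Comparing the losses at $\hat v$ and $v^\circ$ also gives $H(\hat v)\le2\|\hat v\|_1\le C(\|e\|_1+\sqrt{na})$. Hence $\mathrm EH(\hat v)^4\le Cn^4D^4$. Integrating the tail bound up to $n^4D$ and using this fourth moment beyond it yields $\mathrm EH(\hat v)^2\le CD^2$. The second inequality of (A.7) completes the proof. □

### A.7 PROOF OF LEMMA 6

We use one comparison principle. Adding a strictly increasing function of $v_i$ to an objective cannot decrease the $i$th coordinate of a maximizer. This follows by adding the two optimality inequalities.

Replacing $\varepsilon_i$ by any other number changes the objective in (3.1) by a function of $v_i$ with Lipschitz constant at most $1+2|\nu|\le5$. Consequently,
$$\text{after any replacement of }\varepsilon_i,\text{ the }i\text{th coordinate of the maximizer lies in }I_i^\nu.\tag{A.8}$$

Let $g'$ be an independent copy of $g$. Consider the eight maximizers obtained from the four values of $\nu$ and from $g$ or $g'$, all with the same $\varepsilon$. Let $S<\infty$ be the largest value of $\mathrm E\|T(v)-T(v')\|^2$ over pairs of them. Let $\Omega=\max_\nu\sum_i\mathrm E(\kappa_i^\nu)^2$. We bound each of $S$ and $\Omega$ in terms of the other.

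*Step 1: bounding $\Omega$.* Let $\chi$ be nondecreasing with $|\chi|\le\sup|T|$, and let $\zeta\sim N(0,1)$. We claim that, for $x_0\ge1$ and $0<\eta\le1/x_0$,
$$\mathrm E\{\chi(\zeta+\eta)-\chi(\zeta-\eta)\}^2\le C\eta x_0\operatorname{var}\chi(\zeta)+Ce^{-x_0^2/2}.\tag{A.9}$$
The last term covers the event $|\zeta|>x_0$. The remaining part of the left side is at most
$$\iint\Pr(|\zeta-x|\le\eta,\ |\zeta-x'|\le\eta,\ |\zeta|\le x_0)\,d\chi(x)\,d\chi(x'),$$
whereas
$$\operatorname{var}\chi(\zeta)=\iint\Phi(x\wedge x')\{1-\Phi(x\vee x')\}\,d\chi(x)\,d\chi(x').$$
The first integrand vanishes unless $|x|\le x_0+\eta$ and $|x-x'|\le2\eta$. In that case it is at most $C\eta\phi(x)$, while the second integrand is at least $c\phi(x)/x_0$. This proves (A.9).

Fix $i$ and $\nu$. Let $\zeta$ be $\operatorname{sign}(\nu)$ times the component of $g$ along the normalized $i$th column of $P$. Condition on $\varepsilon$ and on the orthogonal components of $g$. The objective depends on $\zeta$ only through the term $|\nu|t\zeta v_i/\sqrt{P_{ii}}$.

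By the comparison principle, $T(v_i^\nu)=\chi(\zeta)$ for a nondecreasing $\chi$, and almost surely
$$\kappa_i^\nu=\chi(\zeta+\eta)-\chi(\zeta-\eta),\qquad \eta=\frac{6\sqrt{P_{ii}}}{|\nu|t}\le\frac6{L\sqrt{\log n}} .$$
The expected conditional variance of $\chi(\zeta)$ is at most $\mathrm E\operatorname{var}\{T(v_i^\nu)\mid\varepsilon\}$. These quantities sum over $i$ to at most $S/2$. Applying (A.9) with $x_0=2\sqrt{\log n}$ and $L\ge12$ gives
$$\Omega\le CS/L+C/n.\tag{A.10}$$

*Step 2: bounding $S$.* Let $v,v'$ be two of the maximizers, with linear terms $w,w'$. Optimality bounds the one-sided derivatives of the loss at the two ends of the segment joining them. The slope of $\rho_\tau$ jumps by one at zero, so
$$(w-w')^\top(v-v')\ge\sum_i|v_i-v_i'|\,\mathbf 1\{e_i\text{ is strictly between }v_i\text{ and }v_i'\}.$$

The expectation of the $i$th term is unchanged if we replace $\varepsilon_i$ by an independent copy. By (A.8), the two new coordinates lie in the original intervals $I_i$ and $I_i'$, which are independent of that copy. If these intervals are separated by a gap $(x,x')$, the conditional expectation of the term is at least
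$$(x'-x)\{F(x')-F(x)\}\ge\{T(x')-T(x)\}^2,$$
by the Cauchy–Schwarz inequality. Also, $|T(v_i)-T(v_i')|$ is at most $\kappa_i+\kappa_i'$ plus the $T$-length of the gap, taken as zero if the intervals meet. Therefore
$$\mathrm E\|T(v)-T(v')\|^2\le3\mathrm E(w-w')^\top(v-v')+6\Omega.\tag{A.11}$$

*Step 3: combining the bounds.* Taylor's theorem and the boundedness of $T$ give
$$|x-T(x)/T'(0)|\le CH(x),\qquad T(x)^2\le CH(x).\tag{A.12}$$
Hence, for $v,v'\in\mathcal C$,
$$|w^\top(v-v')|\le C\|Pw\|\,\|T(v)-T(v')\|+CR\|Pw\|_\infty.$$
Each linear term $w$ has independent, centered coordinates that are sub-Gaussian with scale $Ct$. Thus $\mathrm E\|Pw\|^2\le Ct^2d$ and $\mathrm E\|Pw\|_\infty\le Ct\sqrt{h\log n}\le Ct^2$. It follows that
$$\mathrm E|w^\top(v-v')|\le Ct\sqrt{RS}+Ct^2R.\tag{A.13}$$

Since $1/n\le t^2R$, inequalities (A.10), (A.11) and (A.13) give
$$S\le Ct\sqrt{RS}+Ct^2R+CS/L,$$
with $C$ independent of $L$. For large $L$ we conclude that $S\le Ct^2R$. The other two bounds follow from (A.10) and (A.13). □

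### A.8 PROOF OF LEMMA 7

We treat $U_+$; the proof for $U_-$ is the same. Let $\varepsilon_i'$ and $\varepsilon_i''$ be two fresh copies of $\varepsilon_i$. Let $\Delta_i$ be the change in $\Psi_2-\Psi_1$ when the $i$th error goes from $\varepsilon_i'$ to $\varepsilon_i''$. By the Efron–Stein and Jensen inequalities, $\operatorname{var}U_+\le\frac12\sum_i\mathrm E\Delta_i^2$.

The objective changes by
$$\nu t(\bar\varepsilon_i''-\bar\varepsilon_i')v_i+r(v_i),\qquad r(x)=\rho_\tau(e_i'-x)-\rho_\tau(e_i''-x).$$
The change in $\Psi_\nu$ lies between the values of this function at the old and new maximizers. So it equals the value at some point $x_\nu$ between their $i$th coordinates, and $x_\nu\in I_i^\nu$ by (A.8). Thus
$$\Delta_i=\{r(x_2)-r(x_1)\}+t(\bar\varepsilon_i''-\bar\varepsilon_i')(2x_2-x_1).$$

*First term.* The function $|r'|$ is the indicator of the interval between $e_i'$ and $e_i''$. The convex hull $J_i$ of $I_i^1\cup I_i^2$ is independent of these two variables. By Minkowski's inequality and the bound $F(1-F)\le CF'$, the conditional root mean square of the first term is at most
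$$\int_{J_i}\sqrt{2F(1-F)}\le C\{|T(v_i^1)-T(v_i^2)|+\kappa_i^1+\kappa_i^2\}.$$
By Lemma 6, these terms contribute at most $Ct^2R$ in total.

*Second term.* Let $\tilde v_i$ be the old or the new coordinate. By (A.8) and (A.12),
$$|\tilde v_i|\le C\{|T(v_i^\nu)|+\kappa_i^\nu\}+CH(\tilde v_i).$$
The expression in braces is independent of $\varepsilon_i'$ and $\varepsilon_i''$. By (A.12) and Lemma 6, its total contribution is at most $Ct^2(R+t^2R)$.

The coordinate $\tilde v_i$ depends on only one of the two fresh copies. After relabeling that copy as $\varepsilon_i$, the remaining contribution for each $\nu$ is at most
$$Ct^2\sum_i\mathrm E(1+\varepsilon_i^2)H(v_i^\nu)^2\le Ct^2hR^2\,\mathrm E(1+\|\varepsilon\|_\infty^2)\le Ct^4R^2,$$
where we used the last inequality in (A.7). □

### A.9 PROOF OF THEOREM 2

If $h\log n>c_1$, the result follows from $0\le|\mathcal E|\le d$. Assume otherwise.

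The function $\nu\mapsto\Psi_\nu$ is convex, and $\xi^\top v^\nu$ is a subgradient at $\nu$. Lemma 6 gives
$$0\le\mathrm EU_+-\mathrm EU_-\le\mathrm E\,\xi^\top(v^2-v^{-2})\le Ct^2R .$$
On the event $\{\hat v\in\mathcal C\}$, the number $\xi^\top\hat v$ is a subgradient at $\nu=0$. It therefore lies between $\Psi_{-1}-\Psi_{-2}$ and $\Psi_2-\Psi_1$. Averaging over $g$ gives $U_-\le t\bar\varepsilon^\top\hat v\le U_+$. With $u=\mathrm EU_+/t$, Lemma 7 yields
$$\mathrm E\{(\bar\varepsilon^\top\hat v-u)^2;\ \hat v\in\mathcal C\}\le C(R+t^2R^2).$$

The variables $\varepsilon_i-\bar\varepsilon_i$ are independent and symmetric, and their absolute values are at most $\min(|\varepsilon_i|,t\varepsilon_i^2/4)$. By (A.7),
$$\mathrm E[\{(\varepsilon-\bar\varepsilon)^\top\hat v\}^2;\ \hat v\in\mathcal C]\le C(t^2dR+R^2h\log n)\le Ct^2R^2 .$$
By Lemmas 1(c) and 5, $\mathrm E(\varepsilon^\top\hat v-|\mathcal E|)^2\le C(D+hD^2)$.

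Let $u'$ be the point of $[0,d]$ nearest to $u$. Combining the last three bounds with the tail bound of Lemma 5, we obtain
$$\operatorname{var}|\mathcal E|\le\mathrm E(|\mathcal E|-u')^2\le\mathrm E\{(|\mathcal E|-u)^2;\ \hat v\in\mathcal C\}+d^2\Pr(\hat v\notin\mathcal C)\le C(D+D^2h\log n).\qquad\square$$

### A.10 PROOF OF THEOREM 3

The upper bound follows from Theorem 2. For the lower bound, put $m=\lfloor\tau_0n/(8p)\rfloor$. Then $m\ge m_0$ and $1/n+1/(2m)\le9p/(\tau_0n)$. If $p\ge C_0m$, Theorem 1 applies, and $p^2/m\ge c(p+p^3/n)$.

Otherwise $p^2\le Cn$, and it suffices to prove a lower bound $cp$. Take $X=Z/\sqrt{2m}$, which has centered orthonormal columns. Here $hp\le C$, and $h\log n\le C(\log n)/\sqrt n\le c_1$ for large $C_2$. Lemma 5 gives $\mathrm E\|\hat v\|^2\le C_3p$ whenever $\|\beta^*\|_1\le s$. Also, $\Delta=\hat\beta-\beta^*$ satisfies $\|\Delta\|\le\|\hat v\|$. Choose $s=2\sqrt{C_3}\,p$.

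At $\beta^*=0$, we have $\|\hat\beta\|_1\le\sqrt p\,\|\hat v\|$. By Markov's inequality, the budget is slack with probability at least $3/4$. Lemma 1 gives $\mathrm{df}(0)\ge3p/4$.

Next, let $\beta^*$ have $r=\lceil\alpha p\rceil$ entries equal to $s/r$ and all others zero. Since $\|\hat\beta\|_1\le\|\beta^*\|_1$, we have $\|\Delta\|_1\le2\sqrt r\,\|\Delta\|$. Put $\zeta=X^\top\varepsilon$. For any $x>0$,
$$\varepsilon^\top\hat v\le\Big\{\frac{|\mathbf 1^\top\varepsilon|}{\sqrt n}+2x\sqrt r+\|(|\zeta|-x)_+\|\Big\}\|\hat v\|.$$
Hence
$$\mathrm{df}(\beta^*)\le\sqrt{C_3p}\,\Big\{1+2x\sqrt r+\sqrt{p\,\mathrm E(|\zeta_1|-x)_+^2}\Big\}.$$
Choose $x$ large, then $\alpha$ small, and then $C_2$ large. This makes $\mathrm{df}(\beta^*)\le p/4$.

The segment from $0$ to $\beta^*$ satisfies the budget and has length $s/\sqrt r\le C\sqrt p$. Divide it into $O(\sqrt p)$ pieces of length at most one. Across one of them, df changes by at least $c\sqrt p$. By (2.2), $\mathcal R(X,s)\ge cp$. □
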